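# Minisum location of analytic curves with two or more parameters: only lines have full incidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minisum line can be chosen through two of the given points, one for each of its parameters. A circle has three parameters, yet only two points can be guaranteed. We show that, for Euclidean distances, this loss occurs in every analytic family of plane curves with $p\ge2$ identifiable parameters, unless the curves are straight: some unweighted instance has a unique optimum through only $p-1$ points, and there is no finite dominating set. The result extends to hypersurfaces in $\mathbb R^d$ with $p\ge d$. We also show that exactly one point can be guaranteed for ellipses, and none for the algebraic curves of degree at most $m$ if $m\ge3$.

## 1 Introduction

Brimberg, Juel and Schöbel [2] studied the circles that minimize the sum of weighted distances to existing facilities in the plane. Improving a result of Drezner, Steiner and Wesolowsky [3], they proved that such a circle passes through at least two facilities. The model for their theorem is line location, where some optimal line passes through two facilities [14] and, in $\mathbb R^d$, some optimal hyperplane passes through $d$ of them [8, 10]. For lines and hyperplanes the incidences use up all parameters, so a finite list of candidates solves the problem. For circles a third incidence cannot be guaranteed [12, 13], and a numerical search remains.

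Here we ask whether the theorem of [2] could be improved by choosing another shape. Is there a curved shape with $p$ parameters for which $p$ incidences are guaranteed? We consider all families that are analytic and have identifiable parameters, in the sense of conditions (C1)–(C3) below. For $p\ge d$ and Euclidean distances the answer is no: the hyperplane theorem characterizes hyperplanes (Theorem 1). Every other such family also lacks a finite dominating set, whatever rule is used to select the candidates. In particular, the two incidences of [2] are the maximum over all these families with three parameters in the plane. For $p>d$ the result extends to sufficiently smooth norms (Theorem 2). More flexible shapes may do much worse than circles: the guaranteed number is exactly one for ellipses, and zero for the algebraic curves of degree at most $m$ when $m\ge3$ (Theorem 3).

The earlier incidence results known to us treat one shape at a time. Spheres are studied by Nievergelt [12] and Körner [9], and a finite dominating set for circles of polyhedral norms is given in [1]. Helfrich and Zwick [7] consider numerical minisum fitting of more general shapes. Fujiki et al. [5] fit hypersurfaces by enumerating those that interpolate the data, after replacing the Euclidean distance by a local approximation. For the curved families covered here, Theorem 1 shows that such an enumeration cannot be exact for the true distance.

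Section 2 defines the families. Section 3 constructs instances with few incidences, and Section 4 determines the families that escape the construction. Section 5 treats ellipses and algebraic curves, and Section 6 lists open questions.

## 2 Notation

Let $\mathcal F$ be a family of nonempty closed subsets of $\mathbb R^d$, $d\ge2$. An instance consists of distinct existing facilities $A_1,\dots,A_n$ with positive weights $w_j$. The problem is

$$\min_{C\in\mathcal F}\ f(C)=\sum_{j=1}^n w_j\operatorname{dist}(A_j,C).$$

Distances are Euclidean, except in Theorem 2.

The *incidence number* $\iota(\mathcal F)$ is the largest $k$ such that every instance with an optimal solution has one containing at least $\min\{n,k\}$ facilities. We say that $\mathcal F$ *has finite dominating sets* if, for all locations $A_1,\dots,A_n$, some finite subset of $\mathcal F$ contains an optimal solution for every choice of weights for which one exists.

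A *chart with $p$ parameters* consists of nonempty open sets $B\subseteq\mathbb R^d$ and $\Omega\subseteq\mathbb R^p$, distinct members $C_q\in\mathcal F$ for $q\in\Omega$, and a real analytic function $F$ on $B\times\Omega$. We require the following for every $q\in\Omega$. Throughout, $\nabla$ refers to the space variable.

- **(C1)** The set $\Gamma_q:=C_q\cap B$ equals $\{x\in B:F(x,q)=0\}$. It is nonempty and connected, and $\nabla F\neq0$ on it.
- **(C2)** The functions $\partial F/\partial q_1,\dots,\partial F/\partial q_p$ are linearly independent on $\Gamma_q$.
- **(C3)** There is a finite set $Y\subset\Gamma_q$ with this property: if $C^1,C^2,\ldots\in\mathcal F$ and $\sum_{y\in Y}\operatorname{dist}(y,C^t)\to0$, then $C^t=C_{q^t}$ for large $t$, with $q^t\to q$.

Thus no parameter is redundant, and finitely many points identify a member. Only one chart is needed, and the members may be arbitrary outside $B$.

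For example, let $\mathcal A_m$ consist of the nonempty real zero sets of nonzero polynomials of degree at most $m$ in two variables. Take a real polynomial $F_0$ of degree $m$ that is irreducible over $\mathbb C$ and has a regular real zero. Complete it to a basis $F_0,\dots,F_p$ of the polynomials of degree at most $m$. Then $F=F_0+\sum q_iF_i$ defines a chart for small $q$ and a suitable box $B$ about that zero. For (C3), take $m^2+1$ points of $\Gamma_q$. Any limit of normalized equations of the $C^t$ vanishes at these points, so it is a multiple of $F(\cdot,q)$ by Bézout's theorem. In the same way, circles and ellipses have charts with $p=3$ and $p=5$, where we may take $B=\mathbb R^2$.

Given a chart, let $s(x,q)$ be $\operatorname{dist}(x,C_q)$ with the sign of $F(x,q)$. This function is analytic near

$$I=\{(x,q):x\in\Gamma_q\}.$$

We write $s_i$, $s_{ij}$ for its derivatives with respect to $q$. For $a,b\in\mathbb R^p$ we put $s_a=\sum a_is_i$ and $s_{ab}=\sum a_ib_js_{ij}$. Let $N=\nabla s$, $H=\nabla^2s$ and $\partial_N=N\cdot\nabla$. On $\Gamma_q$, the vector $N$ is the unit normal and $H$ is the second fundamental form. Differentiating $|\nabla s|^2=1$ gives

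$$\partial_Ns_i=0,\qquad \partial_Ns_{ij}=-\nabla s_i\cdot\nabla s_j,\tag{1}$$

$$HN=0,\qquad \partial_N\nabla s_i=-H\nabla s_i,\qquad \partial_NH=-H^2.\tag{2}$$

In particular, $\nabla s_i$ is tangent to $\Gamma_q$.

Let $T_q$ be the space of functions on $\Gamma_q$ spanned by $s_1,\dots,s_p$. On $\Gamma_q$ we have $s_i=(\partial F/\partial q_i)/|\nabla F|$, so $\dim T_q=p$. Hence there are $p$ points of $\Gamma_q$ at which arbitrary values are interpolated by a unique element of $T_q$. We call them *basis points*. By analyticity and connectedness, a nonzero element of $T_q$ has finite order of vanishing at every point.

## 3 Finding instances with few incidences

For a finite, possibly empty, set $S\subset\Gamma_q$ let

$$V(S)=\{a\in\mathbb R^p: s_a(x,q)=0\text{ for all }x\in S\}.$$

We call $S$ *isolating* if $T_q$ contains no sum of one or more functions $s_{aa}$ with $a\in V(S)\setminus\{0\}$. The first lemma turns an isolating set into an instance. Its local step is the usual second-order argument for nonlinear $\ell_1$ problems; see [4].

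**Lemma 1** *Let $S\subset\Gamma_q$ be isolating.*

*(a) There is an instance with unit weights and $n>p$ whose unique optimal solution is $C_q$, and the facilities on $C_q$ are exactly the points of $S$.*

*(b) Every instance with sufficiently close locations and weights has an optimal solution, and each of its optimal solutions contains at most $|S|$ facilities.*

*(c) If $V(S)\ne\{0\}$, then $\mathcal F$ does not have finite dominating sets.*

Proof:
We may assume that the given parameter is $0$. Let $W$ be the space of functions on $\Gamma_0$ spanned by $1$, the $s_i$ and the $s_{ij}$. The convex hull of $\{s_{aa}:a\in V(S),|a|=1\}$ is compact and disjoint from $T_0$. By separation there is a linear functional $\nu$ on $W$ with

$$\nu(T_0)=0,\qquad \nu(s_{aa})>0\quad\text{for }a\in V(S)\setminus\{0\}.\tag{3}$$

If $V(S)=\{0\}$, take $\nu=0$. After positive scaling, $\nu(1)$ is an integer.

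We first find points $y_j\in\Gamma_0$, not necessarily distinct, and signs $\sigma_j=\pm1$ such that

$$\nu(g)=\sum_{j\in J}\sigma_jg(y_j)\qquad\text{for all }g\in W,\tag{4}$$

where $J=\{1,\dots,|J|\}$. Subtracting an integer multiple of a point evaluation reduces this to the case $\nu(1)=0$. Since $\Gamma_0$ is connected, the tangential derivatives at its points span the space $W^\circ$ of functionals vanishing on $1$. Choose curves $c_1,\dots,c_r$ in $\Gamma_0$ whose initial velocities give a basis of $W^\circ$. By the inverse function theorem, the functionals

$$g\mapsto\sum_{i=1}^r\bigl(g(c_i(t_i))-g(c_i(0))\bigr)$$

cover a neighborhood of $0$ in $W^\circ$. Hence $\nu$ is a positive integer multiple of one of them, which gives (4).

Take $Y$ from (C3) and enlarge it to contain a set of basis points. Append each point of $Y$ twice to the list, with opposite signs. This preserves (4). The facilities are the points of $S$ and the points

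$$A_j=y_j+\varepsilon j\sigma_jN(y_j),\qquad j\in J.$$

For small $\varepsilon>0$ we have $\operatorname{dist}(A_j,C_0)=\varepsilon j$. So the facilities are distinct, and only those of $S$ lie on $C_0$.

(a) By (3) and compactness of the unit sphere, there are $\Lambda,\eta>0$ with

$$\tfrac12\nu(s_{aa})+\Lambda\sum_{x\in S}s_a(x,0)^2\ \ge\ 2\eta|a|^2\qquad\text{for all }a\in\mathbb R^p.$$

By (1) we have $s_i(A_j,0)=s_i(y_j,0)$. The linear term in the following Taylor expansion is therefore exactly $\nu(s_a)=0$. For small $a$,

$$\begin{aligned}f(C_a)&\ge\sum_{j\in J}\sigma_js(A_j,a)+\Lambda\sum_{x\in S}s(x,a)^2\\&\ge f(C_0)+2\eta|a|^2-O(\varepsilon|a|^2+|a|^3),\end{aligned}$$

with constants independent of $\varepsilon$. Hence there is $\delta>0$ such that $f(C_a)\ge f(C_0)+\eta|a|^2$ for $|a|\le\delta$ and all small $\varepsilon$.

By (C3) there is $\beta>0$ such that $\sum_{y\in Y}\operatorname{dist}(y,C)\ge\beta$ for all $C\in\mathcal F$ outside $\{C_a:|a|\le\delta\}$. These members satisfy $f(C)\ge\beta-O(\varepsilon)$, whereas $f(C_0)=O(\varepsilon)$. Fix $\varepsilon$ so small that $f(C)\ge f(C_0)+\beta/2$ for all of them. This proves (a).

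(b) Changing the locations and weights by at most $\rho<1$ changes $f(C)$ by at most $\rho f(C)+2n\rho$. By the two estimates above and compactness of $\{|a|\le\delta\}$, optimal solutions exist for small $\rho$. They have the form $C_a$, with $a\to0$ as $\rho\to0$. They therefore miss all the perturbed $A_j$, $j\in J$.

(c) Take $a\in V(S)\setminus\{0\}$. As $Y$ contains basis points, $s_a(y_j,0)\neq0$ for some $j$. Change this $w_j$ to $1+\rho$. The points of $S$ contribute $O(t^2)$ to $f(C_{ta})$, so this function of $t$ has derivative $\rho\sigma_js_a(y_j,0)\ne0$ at $0$. Thus $C_0$ is no longer optimal. As $\rho\downarrow0$, the optimal parameters are nonzero and tend to $0$. No finite set contains an optimal solution for all these weights. $\diamond$

The construction yields $p-1$ incidences unless the chart satisfies a strong identity.

**Lemma 2** *Let $p\ge2$. Either some $\Gamma_q$ contains an isolating set of $p-1$ points, or*

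$$s_{ij}|_{\Gamma_q}\in T_q\qquad\text{for all }i,j\text{ and all }q\in\Omega.\tag{5}$$

Proof:
Suppose there is no such set. Fix $q$, basis points $x_1,\dots,x_p$, and indices $i\ne j$. After a linear change of parameters, which does not affect (5), we have $s_k(x_l)=\delta_{kl}$. For $x\in\Gamma_q$ near $x_i$, put

$$S=\{x_l:l\ne i,j\}\cup\{x\},\qquad t=s_j(x)/s_i(x).$$

Then $V(S)$ is spanned by $e_j-te_i$. Since $S$ is not isolating,

$$s_{jj}-2t\,s_{ij}+t^2s_{ii}\in T_q.$$

The quotient $s_j/s_i$ is not constant on any open piece of $\Gamma_q$, so this holds for infinitely many numbers $t$. Hence all three coefficients lie in $T_q$. $\diamond$

## 4 Finding the families with full incidence

Hyperplanes satisfy (5). We show that nothing else does when $p\ge d$. The first step is a compatibility condition of Codazzi type. It involves the expression $u\nabla v-v\nabla u$, which also appears in the curvature of the space of plane curves computed by Michor and Mumford [11].

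**Lemma 3** *Assume (5). Let $u,v,z\in T_q$ and $X=u\nabla v-v\nabla u$.*

*(a) The function $X\cdot\nabla z$ belongs to $T_q$.*

*(b) The function $X\cdot H\nabla z$ is constant on $\Gamma_q$.*

*(c) If $1\in T_{q'}$ for all $q'$ near $q$, then $X\cdot H^2\nabla z$ is constant on $\Gamma_q$.*

Proof:
By multilinearity it suffices to consider the functions

$$R^r_{kij}=(s_k\nabla s_i-s_i\nabla s_k)\cdot H^r\nabla s_j,\qquad r=0,1,2.$$

Let $\mathcal T$ be the set of analytic functions on $I$ whose restriction to every $\Gamma_q$ lies in $T_q$. Such a function has the form $\sum_t\gamma^t(q)s_t$. The coefficients are analytic, as one sees by evaluating at basis points that move analytically with $q$. By (5) we may write $s_{ij}=\sum_t\gamma_{ij}^t(q)s_t$ on $I$.

Define

$$D_l=\frac{\partial}{\partial q_l}-s_l\,\partial_N.$$

Since $D_ls=0$, this vector field is tangent to $I$, and we may apply it to identities that hold only on $I$. By (1) we have $D_ls_i=s_{il}$. Hence $D_l\mathcal T\subseteq\mathcal T$.

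(a) By (1), $D_ks_{ij}=s_{ijk}+s_k\nabla s_i\cdot\nabla s_j$. Therefore

$$R^0_{kij}=D_ks_{ij}-D_is_{kj}\in\mathcal T.$$

(b) By (2),

$$D_l\nabla s_i=\nabla s_{il}+s_lH\nabla s_i,\qquad D_lH=\nabla^2s_l+s_lH^2.$$

The tangential part of $\nabla s_{il}$ is $\sum_t\gamma_{il}^t\nabla s_t$. Its normal part does not contribute below, because it is paired with tangent vectors. Put

$$Z^r_{lkij}=\sum_t\bigl(\gamma^t_{kl}R^r_{tij}+\gamma^t_{il}R^r_{ktj}+\gamma^t_{jl}R^r_{kit}\bigr).$$

The product rule gives

$$D_lR^0_{kij}=Z^0_{lkij}+2s_lR^1_{kij},\tag{6}$$

$$D_lR^1_{kij}=Z^1_{lkij}+3s_lR^2_{kij}+(s_k\nabla s_i-s_i\nabla s_k)\cdot(\nabla^2s_l)\nabla s_j.\tag{7}$$

By (a) and (6), $s_lR^1_{kij}\in\mathcal T$ for all $l$. So multiplication by $g=R^1_{kij}$ maps $T_q$ to itself. If $\chi$ is the characteristic polynomial of this map, then $\chi(g)s_1=0$ on $\Gamma_q$, and hence $\chi(g)=0$. Thus $g$ takes finitely many values on the connected set $\Gamma_q$, and is constant.

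(c) For the parameters in question, write $\sum_l\xi_l(q)s_l=1$ on $I$. By (1) this identity extends to a neighborhood, so $\sum_l\xi_l\nabla^2s_l=0$. Multiplying (7) by $\xi_l$ and summing gives

$$3R^2_{kij}=\sum_l\xi_l\bigl(D_lR^1_{kij}-Z^1_{lkij}\bigr).$$

By (b), the right side depends on $q$ only. $\diamond$

Part (a) alone limits the number of parameters.

**Lemma 4** *Assume (5) and $p\ge2$. Every $\Gamma_q$ has a nonempty open set of points $x$ at which the map $v\mapsto(v(x),\nabla v(x))$ is injective on $T_q$. In particular, $p\le d$.*

Proof:
The quotient $s_2/s_1$ is not locally constant, so $s_1\nabla s_2-s_2\nabla s_1\ne0$ on a nonempty open subset of $\Gamma_q$. Let $x$ be a point of this set. Then $u=s_1(x)s_2-s_2(x)s_1$ vanishes at $x$ and has nonzero gradient there. Scale $u$, and choose coordinates $y=(y_1,\dots,y_{d-1})$ on $\Gamma_q$, centered and orthonormal at $x$, such that $u=y_1+O(|y|^2)$.

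Suppose the map is not injective. As $T_q$ has finite dimension, we can choose a nonzero $v\in T_q$ whose order of vanishing $\mu$ at $x$ is largest. Then $\mu\ge2$. Write $v=P+O(|y|^{\mu+1})$, where $P\neq0$ is homogeneous of degree $\mu$. By Lemma 3(a), the function

$$(u\nabla v-v\nabla u)\cdot\nabla v=y_1|\nabla P|^2-P\,\partial_1P+O(|y|^{2\mu})$$

belongs to $T_q$. It vanishes to order at least $2\mu-1>\mu$, so it is zero. We obtain the polynomial identity

$$y_1|\nabla P|^2=P\,\partial_1P.\tag{8}$$

Let $c(y_2,\dots,y_{d-1})\,y_1^e$ be the term of $P$ of highest degree in $y_1$. Comparing the coefficients of $y_1^{2e+1}$ in (8) gives $|\nabla c|^2=0$. Thus $c$ is a nonzero constant, and $e=\mu$ by homogeneity. At $y=(1,0,\dots,0)$, the left side of (8) is at least $\mu^2c^2$ and the right side equals $\mu c^2$. This contradicts $\mu\ge2$.

Since $\nabla v(x)$ is tangent to $\Gamma_q$, the map takes values in a space of dimension $d$. Hence $p\le d$. $\diamond$

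We can now prove the main result.

**Theorem 1** *Let $\mathcal F$ have a chart with $p\ge d$ parameters. Then either $p=d$ and every $\Gamma_q$ lies in a hyperplane, or all of the following hold.*

*(i) Some instance with unit weights and $n>p$ has a unique optimal solution, and this solution contains exactly $p-1$ facilities. Hence $\iota(\mathcal F)\le p-1$.*

*(ii) All sufficiently close instances have optimal solutions, and each of these contains at most $p-1$ facilities.*

*(iii) $\mathcal F$ does not have finite dominating sets.*

Proof:
An isolating set $S$ of $p-1$ points has $V(S)\ne\{0\}$, so it gives (i)–(iii) by Lemma 1. If there is none, then (5) holds by Lemma 2, and $p=d$ by Lemma 4. It remains to show that every $\Gamma_q$ is flat. There are two cases.

*Case $d\ge3$.* Let $c(u,v,z)$ be the constant in Lemma 3(b). Given independent $u,v\in T_q$, choose $t\in T_q$ independent of them. Expanding the definition gives

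$$t\,c(u,v,z)+u\,c(v,t,z)+v\,c(t,u,z)=0,$$

so $c(u,v,z)=0$. Thus $c$ vanishes identically.

At a point $x$ as in Lemma 4, the map in that lemma is bijective, because $p=d$. We may therefore take $u(x)=1$ and $v(x)=0$, and prescribe the tangent vectors $\nabla v(x)$ and $\nabla z(x)$ freely. Then $\nabla v\cdot H\nabla z=0$ at $x$, so $H(x)=0$. Hence an open piece of $\Gamma_q$ lies in a hyperplane. By analyticity, so does all of $\Gamma_q$.

*Case $d=2$.* Let $\kappa$ denote the curvature, and let a prime denote the derivative with respect to arc length $t$. Suppose $\kappa\not\equiv0$ on some $\Gamma_q$. This remains true on an open set of parameters, to which we restrict.

Let $u,v$ be a basis of $T_q$. By Lemma 3(b), the function $\kappa(uv'-vu')z'$ is a constant that depends linearly on $z\in T_q$. As $\dim T_q=2$, it is zero for some $z\ne0$. Neither $\kappa$ nor $uv'-vu'$ vanishes identically, so this $z$ is constant. Hence $1\in T_q$ for all the parameters considered.

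Now take a nonconstant $z\in T_q$, and apply Lemma 3(b) and (c) with $u=1$ and $v=z$. Both $\kappa z'^2$ and $\kappa^2z'^2$ are constant, and they are nonzero. So $\kappa$ and $z'$ are nonzero constants.

All the $\Gamma_q$ considered are therefore circular arcs, and $s=\pm(|x-M(q)|-r(q))$ with analytic center $M$ and radius $r$. Differentiating in $q$ shows that $T_q\subseteq\operatorname{span}\{1,\cos\kappa t,\sin\kappa t\}$. This space contains no function whose derivative is a nonzero constant, a contradiction. $\diamond$

By (ii), the bound persists for facilities in general position. For three parameters it is sharp.

**Corollary 1** *Among all families in the plane that have a chart with three parameters, the largest incidence number is two, and it is attained by the circles.*

Proof:
The upper bound is Theorem 1. By [2, Theorem 1], every optimal circle contains at least two facilities if $n\ge4$. For $n\le3$, an optimal circle has value zero whenever one exists. $\diamond$

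The assumption $p\ge d$ cannot be dropped. The circles about a fixed center have $p=1$, and a weighted median of the distances to that center gives an optimal circle through a facility.

The restriction on the number of parameters is not special to the Euclidean distance.

**Theorem 2** *Let $\mathcal F$ have a chart with $p>d$ parameters, and let distances be measured by a smooth, strictly convex norm. Assume that the dual norm $h$ is analytic, with Hessian of rank $d-1$, near every nonzero normal vector of every $\Gamma_q$. Then (i)–(iii) of Theorem 1 hold.*

Proof:
For $y\in\Gamma_q$ put $\omega=\nabla F/h(\nabla F)$ and $N=\nabla h(\omega)$. Then $N$ has norm one and $\omega\cdot N=1$. If $y$ is nearest to $x$, the first-order condition gives $x=y+sN$ with $|s|=\operatorname{dist}(x,C_q)$. By the inverse function theorem, this defines an analytic function $s(x,q)$ near $I$.

Since $\nabla^2h(\omega)\omega=0$, the derivatives of $N$ along $\Gamma_q$ are tangent to $\Gamma_q$. Hence $\nabla s(y+sN)=\omega(y)$, and $h(\nabla s)=1$. Differentiating with respect to $q$ gives

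$$\partial_Ns_i=0,\qquad\partial_Ns_{ij}=-\nabla s_i\cdot\nabla^2h(\nabla s)\,\nabla s_j.$$

The matrix $\nabla^2h(\omega)$ is positive semidefinite with kernel $\mathbb R\omega$. It therefore defines a scalar product for differentials of functions on $\Gamma_q$, and (1) holds with this product.

Besides analyticity and $\partial_Ns=1$, the proofs of Lemmas 1, 2 and 3(a) use only (1). The proof of Lemma 4 uses only Lemma 3(a), with coordinates orthonormal at one point. So all four remain valid. As $p>d$, condition (5) fails, and Lemmas 2 and 1 give the result. $\diamond$

For instance, Theorem 2 applies to the $\ell_r$ norms, $1<r<\infty$, on any chart whose normals have no zero coordinate.

## 5 Finding an ellipse or an algebraic curve

We return to Euclidean distances in the plane and determine the incidence number for the most familiar generalizations of circles. Circles count as ellipses.

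In [3] and [2, Lemma 3], one incidence is obtained by varying the radius. The parallel curves of a noncircular ellipse are not ellipses. However, there is a linear map that moves each point of an ellipse along its normal, and this is enough.

**Lemma 5** *If an optimal ellipse exists, then some optimal ellipse contains a facility.*

Proof:
Let $C$ be an optimal ellipse that contains no facility. After a translation, $C=\{x:x\cdot Mx=1\}$ with $M$ symmetric and positive definite. If $z_j\in C$ is nearest to $A_j$, then $A_j=z_j+\tau_jMz_j$ with $\tau_j\ne0$. For $t>-1/\|M\|$, the set $C^t=\{x+tMx:x\in C\}$ is an ellipse, and

$$f(C^t)\le g(t):=\sum_jw_j\,|\tau_j-t|\,|Mz_j|,\qquad g(0)=f(C).$$

The function $g$ is affine near $0$, and optimality forces its slope to be zero. So some $\tau_j$ is positive, and $g$ is constant from $0$ to the smallest positive $\tau_j$. At that value, $C^t$ is optimal and contains $A_j$. $\diamond$

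The upper bounds come from complex points of the curve. For a polynomial $F$ put

$$L=\nabla F\cdot\nabla F,\qquad E=\nabla F\cdot(\nabla^2F)\nabla F,$$

where the products are extended bilinearly to $\mathbb C^2$.

**Lemma 6** *Consider a chart in the plane in which every $F(\cdot,q)$ is a polynomial of degree at most $m$. Suppose that, for some $q$, this polynomial is irreducible over $\mathbb C$ and there are $\ell$ points in $\mathbb C^2$ with $F=L=0$ and $E\ne0$. Then every finite set $S\subset\Gamma_q$ with $|S|+\ell>m^2$ is isolating.*

Proof:
Use subscripts for the $q$-derivatives of any function as we did for $s$. Near $I$ write $F=\lambda s$ with $\lambda$ analytic. By (1), on $\Gamma_q$ we have

$$\lambda^2=L,\qquad 2\,\partial_N\lambda=E/L,\qquad F_a=\lambda s_a,$$

$$\partial_NF_a=\lambda_a+s_a\partial_N\lambda,\qquad F_{aa}=\lambda s_{aa}+2\lambda_as_a.$$

Eliminating $\lambda_a$ gives

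$$\lambda s_{aa}=F_{aa}-\frac{\nabla F\cdot\nabla(F_a^2)}{L}+\frac{E\,F_a^2}{L^2}.\tag{9}$$

Suppose that $\sum_a s_{aa}=s_b$ on $\Gamma_q$, where $a$ runs through a nonempty finite list of nonzero vectors of $V(S)$. Put $U=\sum_aF_a^2$ and $P=\sum_aF_{aa}-F_b$. By (9), the polynomial

$$PL^2-L\,\nabla F\cdot\nabla U+EU\tag{10}$$

vanishes on $\Gamma_q$. Since $F$ is irreducible, it divides (10).

Let $\zeta$ be one of the $\ell$ points. Evaluating (10) at $\zeta$ gives $U(\zeta)=0$. The vector $\tau=\nabla F(\zeta)$ is nonzero because $E(\zeta)\neq0$. It is tangent to the complex curve $F=0$, because $\tau\cdot\nabla F(\zeta)=L(\zeta)=0$. In particular, $\zeta$ is not real. Differentiating (10) in the direction $\tau$, and using $\tau\cdot\nabla L=2E$ at $\zeta$, we get

$$-2E\,\tau\cdot\nabla U+E\,\tau\cdot\nabla U=0.$$

So $U$ vanishes to order at least two along the curve at $\zeta$. The same is true at each point of $S$, where all the $F_a$ vanish.

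Thus $U$, which has degree at most $2m$, has more than $2m^2$ zeros on the curve, counted with multiplicity. By Bézout's theorem, $F$ divides $U$. Then every $F_a$ in the list vanishes on the real curve $\Gamma_q$, contrary to (C2). $\diamond$

**Theorem 3** *(a) The family of all ellipses has incidence number one. For every noncircular ellipse $C$ and every point $x\in C$, there is an instance with unit weights in which $C$ is the unique optimal ellipse and $x$ is the only facility on $C$.*

*(b) For $m\ge3$ we have $\iota(\mathcal A_m)=0$.*

Proof:
(a) The lower bound is Lemma 5. In suitable coordinates, a noncircular ellipse is given by $F=\alpha x_1^2+\beta x_2^2-1$ with distinct $\alpha,\beta>0$. The system $F=L=0$ has four solutions, given by

$$x_1^2=\frac{\beta}{\alpha(\beta-\alpha)},\qquad x_2^2=\frac{\alpha}{\beta(\alpha-\beta)}.$$

At each of them $E=-8\alpha\beta\ne0$. By Lemma 6, every one-point set is isolating, and Lemma 1 gives the instance.

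(b) Take $F=2x_1^m+x_2^m-1$. Its projective curve is nonsingular, so $F$ is irreducible, and $(0,1)$ is a regular real zero. Section 2 provides a chart. We have

$$L=m^2\bigl(4x_1^{2m-2}+x_2^{2m-2}\bigr),\qquad E=m^3(m-1)\bigl(8x_1^{3m-4}+x_2^{3m-4}\bigr).$$

Put $x_2=\omega x_1$, where $\omega$ is one of the $2m-2$ roots of $\omega^{2m-2}=-4$. Then $L=0$, and $F=0$ becomes $(2+\omega^m)x_1^m=1$. Since $|\omega|^{m-1}=2$, we have $|\omega|^m\ne2$ and $|\omega|^{3m-4}\ne8$. So each root gives $m$ solutions, all with $E\ne0$.

Hence $\ell=2m(m-1)>m^2$. By Lemma 6 the empty set is isolating, and Lemma 1 gives an instance whose unique optimal curve contains no facility. $\diamond$

For a circle, $L$ is a nonzero constant on the curve, so $\ell=0$. An arbitrarily small eccentricity creates the four complex points used in (a), and with them the second incidence is lost.

## 6 Conclusion

We have proved a converse of the incidence theorem for minisum lines and hyperplanes. Among families with a chart of $p\ge d$ parameters, only flat ones can guarantee $p$ incidences or have finite dominating sets under the Euclidean distance. For every curved family of this kind, a list of candidates determined by the locations alone can at best give an approximation; see [6] for approximation methods for circles and related shapes. For lines, circles, ellipses and the algebraic curves of degree at most $m\ge3$, the incidence numbers are $2$, $2$, $1$ and $0$.

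In the plane, the bound $p-1$ is attained for $p=3$. We do not know whether it is attained for any $p\ge4$, or whether circles are the only three-parameter shapes that attain it. The case $p=d$ for non-Euclidean norms is also left open.
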